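# On Optimal Dependence Comparisons for the Kendall Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kendall distribution of a copula gives the probability that a portfolio falls beyond the level set defining its multivariate Value-at-Risk. Cousin and Di Bernardino proved that the supermodular order between copulas implies the stop-loss order between their Kendall distributions. We show that, in every dimension $d\ge2$, no stronger conclusion is possible among weakly closed preorders. Under the concordance order, the strongest such conclusion is the $d$-increasing convex order, and the stop-loss comparison fails for $d\ge3$.

We also measure the gap between the two hypotheses. Start from a copula without pairwise upper tail dependence, whose density is continuous and positive at the upper corner. As the risk level tends to one, the largest factor by which additional dependence can lengthen the Kendall return period at that level tends to $d^d/d!$ for the concordance order, and to a constant between $d-1$ and $d+1$ for the supermodular order.

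Finally, a continuous functional of the copula that is determined by each of the lower-orthant and upper-orthant Kendall distributions must be a function of Kendall's tau.

## Introduction

Several multivariate risk measures are built from the level sets of the joint distribution function $F$ of a portfolio $\mathbf X$. Embrechts and Puccetti (2006) use the set $\{F=\alpha\}$ itself, and Cousin and Di Bernardino (2013) summarize it by the vector
$$\underline{\mathrm{VaR}}_\alpha(\mathbf X)=\mathbb E[\mathbf X\mid F(\mathbf X)=\alpha].$$
The portfolio falls beyond this set with probability $1-K(\alpha)$, where the Kendall distribution function $K$ depends only on the copula. The reciprocal of this probability is the Kendall return period (Salvadori *et al.*, 2011). To interpret the level $\alpha$, one needs to know how $K$ reacts when the risks become more dependent.

The mean of $K$ is an affine function of Kendall's tau. It increases with the concordance order (see Tchen, 1980, for $d=2$, and Fuchs and Schmidt, 2018, for general $d$). The whole distribution need not increase stochastically, as bivariate examples of Capéraà *et al.* (1997) and Nelsen *et al.* (2003) show. The strongest general result known to us is Proposition 1.1 of Cousin and Di Bernardino (2013, arXiv numbering): the supermodular order implies the stop-loss order. Can this conclusion be strengthened? Can the hypothesis be replaced by the concordance order, which is strictly weaker for $d\ge3$ (Joe, 1990; Müller and Scarsini, 2000)?

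In this paper, we determine the strongest weakly closed preorder that each hypothesis induces on Kendall distributions (Theorem 2.1). For the supermodular order it is the stop-loss order. For the concordance order it is the $d$-increasing convex order, which weakens with each additional risk. The restriction to closed preorders is necessary, since we also prove an inequality that strictly strengthens the stop-loss comparison for a single pair of copulas. Our construction also yields a characterization of Kendall's tau (Theorem 2.2).

We then ask how much rarer an exceedance can become when dependence increases. For the copulas described in the abstract, the stop-loss comparison bounds the factor by $d+1$ in the limit of high levels. We show that a factor of at least $d-1$ can be approached. Under the concordance order the sharp factor is $d^d/d!$ (Theorem 3.1). For ten risks, the first factor lies between $9$ and $11$, and the second is about $2756$.

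Section 1 fixes the notation. Section 2 identifies the optimal orders, and Section 3 treats high risk levels. The conclusion lists the remaining questions.

## 1. Notation and preliminaries

Throughout, $d\ge2$ is fixed and copulas are $d$-dimensional unless stated otherwise. Vectors are compared coordinatewise. We write $\mathbf 1=(1,\dots,1)$, $|x|$ for the sum of the coordinates of $x\ge0$, and $\|\sigma\|$ for the mass of a measure $\sigma$.

### Stochastic orders

A function $g$ is supermodular if $g(x)+g(y)\le g(x\wedge y)+g(x\vee y)$ for all $x,y$. A lower (upper) orthant is a product of lower (upper) half-lines, where whole lines are allowed.

**Definition 1.1.** Let $\mathbf U\sim C$ and $\mathbf U^*\sim C^*$. We write $C\preceq_{sm}C^*$ (supermodular order) if $\mathbb Eg(\mathbf U)\le\mathbb Eg(\mathbf U^*)$ for all bounded Borel supermodular $g$. We write $C\preceq_cC^*$ (concordance order) if this holds for the indicators of all lower and upper orthants.

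The first order implies the second, and they coincide for $d=2$ (Tchen, 1980).

**Definition 1.2.** Let $\mathcal F_m$ be the set of $f\in C^m[0,1]$ with $f',\dots,f^{(m)}\ge0$. For laws on $[0,1]$, we write $\mu\preceq_m\mu^*$ if $\int f\,d\mu\le\int f\,d\mu^*$ for all $f\in\mathcal F_m$.

This is the $m$-increasing convex order (Denuit *et al.*, 1998). The case $m=2$ is the stop-loss order. We represent finite differences by the signed measures
$$D^k_{t,h}=\sum_{l=0}^k(-1)^{k-l}\binom kl\delta_{t+lh}.$$

### Kendall distributions

Let $\mu_C$ be the law of $C(\mathbf U)$, let $K_C$ be its distribution function, and let $\overline K_C=1-K_C$. The map $C\mapsto\mu_C$ is continuous from uniform convergence to weak convergence. Its values lie in
$$\mathcal K=\{\text{laws }\mu\text{ on }[0,1]:\ \mu[0,t]\ge t\text{ for all }t\in[0,1]\}.$$
Every element of $\mathcal K$ is the Kendall law of a bivariate copula (Nelsen *et al.*, 2003). Repeating a coordinate changes neither the Kendall law nor supermodular comparisons, so the same holds in dimension $d$. A *closed preorder* is a reflexive, transitive relation on $\mathcal K$ whose graph is weakly closed.

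Let $\lambda$ be a finite measure on $\mathbb R^d$ with atomless margins. Its *Kendall measure* is the image of $\lambda$ under $x\mapsto\lambda\{y:y\le x\}$. It is invariant under strictly increasing transformations of the coordinates. If $\|\lambda\|=1$, it is the Kendall law of the copula of $\lambda$.

A nonzero finite measure $\sigma$ on $[0,\infty)$ is *admissible* if $\sigma[0,s]\ge\min(s,\|\sigma\|)$ for all $s\ge0$. By rescaling, every admissible $\sigma$ is the Kendall measure of a measure on $[0,\|\sigma\|]^d$ with Lebesgue margins.

## 2. Optimal comparison of Kendall distributions

**Theorem 2.1.** *Let $\preceq$ be a closed preorder on $\mathcal K$.*

1. *The implication $C\preceq_{sm}C^*\Rightarrow\mu_C\preceq\mu_{C^*}$ holds for all $d$-copulas if and only if $\preceq_2$ implies $\preceq$ on $\mathcal K$.*
2. *The implication $C\preceq_cC^*\Rightarrow\mu_C\preceq\mu_{C^*}$ holds for all $d$-copulas if and only if $\preceq_d$ implies $\preceq$ on $\mathcal K$.*

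The main work is in the "only if" parts. We construct ordered copulas whose Kendall laws differ, approximately, by a small multiple of $D^k_{t,h}$, while the rest of the law is essentially arbitrary. We then chain these comparisons.

### 2.1. Sufficient conditions

The next proof follows the two-step argument of Cousin and Di Bernardino, whose result is the supermodular case with $q=1$. For the concordance order we add classical facts on $\Delta$-monotone functions (Rüschendorf, 1980) and on distortions of copulas (Morillas, 2005).

**Proposition 2.1.** *Suppose that $C\preceq_{sm}C^*$ and $m=2$, or that $C\preceq_cC^*$ and $m=d$. For $f\in\mathcal F_m$, any index $i$, and any nondecreasing integrable $q\ge0$ on $(0,1)$,*
$$\mathbb E[q(U_i)f(C(\mathbf U))]\le\mathbb E[q(U_i^*)f(C^*(\mathbf U^*))].$$

*Proof:* The margins agree, so we may assume $f(0)=0$. By approximation in $L^1$, we may take $q$ smooth on $[0,1]$. Since $C\le C^*$, it suffices to prove $\mathbb Eg(\mathbf U)\le\mathbb Eg(\mathbf U^*)$ for $g(u)=q(u_i)f(G(u))$ with $G=C^*$. By uniform approximation, we may replace $G$ by a smooth distribution function.

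For a nonempty set $A$ of indices, let $\partial_A$ differentiate once in each of them. Then $\partial_Ag$ is a sum of products of the factors $q$, $q'$, $\partial_BG$ and $f^{(j)}(G)$, with $0\le j\le\#A$. It is therefore nonnegative when $\#A\le m$.

If $m=2$, this says that $g$ is supermodular. If $m=d$, the identity
$$g(u)=g(0)+\sum_{A\ne\emptyset}\int_{[0,1]^A}\partial_Ag(y_A,0)\,1\{u_j>y_j\text{ for all }j\in A\}\,dy_A$$
writes $g-g(0)$ as a nonnegative mixture of indicators of upper orthants. $\square$

### 2.2. Construction of ordered copulas

**Definition 2.1.** A relation $\preceq$ on $\mathcal K$ *permits moves of order $k$* if the following holds for all $t\ge0$ and $h>0$. There are $b>0$ and measures $\nu_\varepsilon,\nu^*_\varepsilon$ $(\varepsilon\ge0)$ of mass $b$, carried by $[0,t+kh+\varepsilon b]$, such that:

- **(a)** $\nu_\varepsilon\to\nu_0$ and $\nu^*_\varepsilon\to\nu_0^*$ weakly as $\varepsilon\to0$, the measure $\nu_0$ is carried by $\{t,t+h,\dots,t+kh\}$, and $\nu_0^*-\nu_0=D^k_{t,h}$;
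- **(b)** for every $\varepsilon>0$ and every admissible $\sigma$ with $\|\sigma\|=1-(k-1)h-\varepsilon b\ge t+h$,
$$\sigma+(k-1)h\delta_0+\varepsilon\nu_\varepsilon\ \preceq\ \sigma+(k-1)h\delta_0+\varepsilon\nu_\varepsilon^*.$$

The measures $\nu_\varepsilon$ and $\nu_\varepsilon^*$ must not depend on $\sigma$. This is what allows a move to be repeated.

**Proposition 2.2.** *A relation containing all pairs $(\mu_C,\mu_{C^*})$ with $C\preceq_{sm}C^*$ permits moves of orders $1$ and $2$. If it contains all such pairs with $C\preceq_cC^*$, it permits moves of orders $1,\dots,d$.*

*Proof:* **Order $k=1$.** It suffices to work in dimension two and then repeat a coordinate. Take $b=1$, $\nu_\varepsilon=\delta_t$ and $\nu_\varepsilon^*=\delta_{t+h}$.

Let $G$ be the distribution function of a measure on $[0,1-\varepsilon]^2$ with Lebesgue margins and Kendall measure $\sigma$. Shift the part of this measure above height $t$ upwards by $\varepsilon$. Then spread mass $\varepsilon$ uniformly on the antidiagonal of $[1-\varepsilon,1]\times[t,t+\varepsilon]$. The result is a copula $C_t$ with Kendall law $\sigma+\varepsilon\delta_t$. With $r_t(v)=\min((v-t)_+,\varepsilon)$,
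$$C_t(u,v)=\begin{cases}G(u,v-r_t(v)),&u\le1-\varepsilon,\\ v-\min(1-u,r_t(v)),&u>1-\varepsilon.\end{cases}$$
This is nondecreasing in $t$, so $C_t\preceq_{sm}C_{t+h}$.

**Orders $2\le k\le d$.** Let $\xi=(W,-W,W,\dots,W)$, where $W$ is uniform on $[-0.1,0.1]$. We build a probability measure from three parts.

- *The background* has Kendall measure $\sigma$. We transform its coordinates so that the first $d-1$ lie in $[-3,-2]$, and the last has mass $t$ in $[-3,-2]$, mass $h$ in $[0.4,0.6]$ and the remaining mass in $[2,3]$.
- *The markers* are the measures $h\cdot\mathrm{law}(a^i+\xi)$, for $1\le i<k$. Here $a^i_i=1/2$, and $a^i_d=-1/2$ if $k$ is odd. All other coordinates of $a^i$ equal $-4$.
- *The block* is the convolution $\varepsilon\,\beta*\mathrm{law}(\xi)$. Here $\beta$ is a finitely supported measure of mass $b$ on $\{0,1,2\}^{d-1}\times\{-1,0,1\}$, chosen below.

We compute the mass lying below each point.

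A background point has no marker or block point below it, because its first $d-1$ coordinates are at most $-2$. The background thus contributes $\sigma$ to the Kendall law.

Each $a^i$ has a coordinate equal to $-4$ (for odd $k$, this uses $d\ge3$). So a point of marker $i$ has no background or block point below it. It has no point of another marker $j$ below it, as coordinate $j$ shows. Distinct points of one marker are incomparable. The markers thus contribute $(k-1)h\delta_0$.

A block point $z+\xi$ has background and marker mass exactly $t+hN(z)$ below it, where
$$N(z)=1\{z_d=1\}+\#\{i:a^i\le z\}.$$
The block mass below it is $\varepsilon H(z+\xi)\in[0,\varepsilon b]$, where $H$ is the distribution function of $\beta*\mathrm{law}(\xi)$.

The Kendall law is therefore $\sigma+(k-1)h\delta_0+\varepsilon\nu_\varepsilon$, where $\nu_\varepsilon$ is the image of $\beta\otimes\mathrm{law}(\xi)$ under
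$$(z,\xi)\mapsto t+hN(z)+\varepsilon H(z+\xi).$$
This measure does not depend on $\sigma$, and it has the required support and convergence properties. A second measure $\beta^*$ defines $\nu^*_\varepsilon$ in the same way.

Now let $\beta^*$ and $\beta$ be the positive and negative parts of
$$(\delta_1-\delta_0)^{\otimes(k-1)}\otimes\delta_0^{\otimes(d-k)}\otimes\omega,\qquad
\omega=\begin{cases}\delta_1-\delta_0,&k\text{ even},\\ \delta_1-\delta_0+\delta_{-1},&k\text{ odd}.\end{cases}\tag{1}$$
The factor $\delta_1-\delta_0$ occurs an even number of times, and at least twice. It has total mass zero, nonnegative mass on upper half-lines and nonpositive mass on lower half-lines. Every other factor has nonnegative mass on all half-lines. Hence (1) has zero margins and nonnegative mass on all lower and upper orthants. For $k=2$, its integral against every supermodular function is also nonnegative.

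These properties survive convolution with $\mathrm{law}(\xi)$. The two probability measures thus have the same continuous margins, and their copulas satisfy $C\preceq_cC^*$. For $k=2$ they satisfy $C\preceq_{sm}C^*$.

On the support of (1), we have $N(z)=z_1+\dots+z_{k-1}+z_d$ if $z_d\ge0$, and $N(z)=0$ if $z_d=-1$. The slice $z_d=-1$ has signed mass zero. Thus $\nu_0^*-\nu_0=D^k_{t,h}$. $\square$

### 2.3. From moves to stochastic orders

Describing an order by elementary transfers, through duality, is a standard device (see Müller, 2013). Here the transfers are only approximate, and they must keep us inside $\mathcal K$.

**Proposition 2.3.** *Let a closed preorder $\preceq$ permit moves of every order in $I\subset\{1,\dots,d\}$. Let $\mu,\mu^*\in\mathcal K$ satisfy $\int f\,d\mu\le\int f\,d\mu^*$ for every polynomial $f$ such that $f^{(k)}\ge0$ on $[0,1]$ for all $k\in I$. Then $\mu\preceq\mu^*$.*

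*Proof:* Fix $n\ge d$ and put $h=1/(n+1+d)$. Let $\mathcal P$ be the set of laws
$$\rho=dh\,\delta_0+(n+1)h\sum_{j=0}^np_j\delta_{jh},\tag{2}$$
where $p$ is a strictly positive probability vector with $p_0+\dots+p_j>(j+1)/(n+1)$ for $j<n$. This set is nonempty and convex, and it is open among the signed measures of total mass one on the grid. Its elements satisfy
$$\rho[0,s]\ge s+dh\qquad\text{for }0\le s\le(n+1)h.\tag{3}$$

*Step 1: exact moves.* Let $\rho\in\mathcal P$, $k\in I$ and $0\le j\le n-k$. Take the measures of Definition 2.1 for $t=jh$. Choose $\eta>0$ with $\eta b\le h$ and $\eta\nu_0\le\rho-dh\delta_0$. We claim that
$$\rho\preceq\rho+\eta D^k_{jh,h}.\tag{4}$$
For an integer $L\ge1$, put $\varepsilon=\eta/L$ and
$$\rho_l=\rho-\eta\nu_0+(L-l)\varepsilon\nu_\varepsilon+l\varepsilon\nu_\varepsilon^*,\qquad0\le l\le L.$$
For $l<L$, consider $\sigma_l=\rho_l-(k-1)h\delta_0-\varepsilon\nu_\varepsilon$. This is a nonnegative measure carried by $[0,(n+1)h]$. It is obtained from $\rho$ by removing mass at most $dh$ and adding a nonnegative measure. By (3), it is admissible and has mass at least $(n+1)h\ge t+h$.

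Property (b) gives $\rho_l\preceq\rho_{l+1}$, so $\rho_0\preceq\rho_L$. Letting $L\to\infty$ and using (a) and closedness proves (4).

*Step 2: combinations of moves.* Suppose that $\rho,\rho^*\in\mathcal P$ and
$$\rho^*-\rho=\sum_{k\in I}\sum_{j=0}^{n-k}c_{k,j}D^k_{jh,h},\qquad c_{k,j}\ge0.\tag{5}$$
Perform $M$ rounds, each adding the terms $(c_{k,j}/M)D^k_{jh,h}$ one at a time. All intermediate measures lie within $O(1/M)$ of the segment from $\rho$ to $\rho^*$. For large $M$ they stay in a fixed compact subset of $\mathcal P$, where the conditions of Step 1 hold uniformly for small $\eta$. Thus $\rho\preceq\rho^*$.

*Step 3: discretization.* Let $T\sim\mu$, and let $J$ be binomial with parameters $(n,T)$ given $T$. If $T$ were uniform, $J$ would be uniform on $\{0,\dots,n\}$. Since $\mu\in\mathcal K$, it follows that $\mathbb P(J\le j)\ge(j+1)/(n+1)$.

Fix a vector $p^\circ$ allowed in (2). Define $\rho^{(n)}\in\mathcal P$ by taking $p=(1-1/n)\,\mathrm{law}(J)+p^\circ/n$. Define $\rho^{*(n)}$ from $\mu^*$ with the same $p^\circ$.

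Let $g$ be a function on $\{0,\dots,n\}$ with $\Delta^kg\ge0$ for $k\in I$. The Bernstein polynomial $f(x)=\mathbb E\,g(\mathrm{Bin}(n,x))$ satisfies
$$f^{(k)}(x)=\frac{n!}{(n-k)!}\,\mathbb E\,\Delta^kg(\mathrm{Bin}(n-k,x))\ge0,\qquad k\in I.$$
By hypothesis, the function $jh\mapsto g(j)$ then has nonnegative integral against $\rho^{*(n)}-\rho^{(n)}$. Farkas' lemma gives a representation (5), so $\rho^{(n)}\preceq\rho^{*(n)}$. As $n\to\infty$, these laws converge weakly to $\mu$ and $\mu^*$. $\square$

*Proof of Theorem 2.1:* The "if" parts follow from Proposition 2.1 with $q=1$. The "only if" parts follow from Propositions 2.2 and 2.3, with $I=\{1,2\}$ and $I=\{1,\dots,d\}$ respectively. $\square$

**Remark 1.** The theorem remains true if only copulas with a positive density are considered. Adding a small independent Gaussian noise preserves both orders, and closedness recovers the singular copulas in the limit.

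**Corollary 2.1.** *Take $m=2$ for the supermodular order and $m=d$ for the concordance order.*

1. *For weakly continuous $\Phi:\mathcal K\to\mathbb R$, the map $C\mapsto\Phi(\mu_C)$ is nondecreasing if and only if $\Phi$ is nondecreasing for $\preceq_m$.*
2. *For $f\in C^m[0,1]$, the weighted Value-at-Risk $\int f(\alpha)\,\underline{\mathrm{VaR}}^i_\alpha(\mathbf X)\,\mu_C(d\alpha)$ is nondecreasing in the copula $C$, for all fixed continuous, nonnegative, integrable margins, if and only if $f\in\mathcal F_m$.*
3. *For $d\ge3$ and every $s\in(0,1)$, there are $C\preceq_cC^*$ with $\mathbb E(C(\mathbf U)-s)_+>\mathbb E(C^*(\mathbf U^*)-s)_+$.*

*Proof:* For item 1, apply the theorem to the closed preorder $\Phi(\mu)\le\Phi(\mu^*)$.

Let $1\le k\le m$, $t\ge0$ and $t+kh<1$. Multiply the negative and positive parts of $D^k_{t,h}$ by the same small constant, and complete each to a probability measure by an atom at zero. The two laws belong to $\mathcal K$ and are ordered by $\preceq_m$. Hence, if $f$ is continuous and $\int f\,d\mu_C$ is nondecreasing in $C$, then $\int f\,dD^k_{t,h}\ge0$.

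For $f(x)=(x-s)_+$ and small $h$, we have $\int f\,dD^3_{s-h,h}=-h$. This proves item 3.

The quantity in item 2 is $\mathbb E[X_if(C(\mathbf U))]$, so sufficiency is Proposition 2.1. For necessity, take $X_i$ uniform on $[1,1+\varepsilon]$ and let $\varepsilon\to0$. Then $\int f\,d\mu_C$ is nondecreasing, and letting $h\to0$ above gives $f^{(k)}\ge0$. $\square$

### 2.4. A refinement for a single pair of copulas

Theorem 2.1 does not assert that every stop-loss ordered pair comes from one pair of ordered copulas. There is an additional constraint.

**Proposition 2.4.** *If $C\preceq_{sm}C^*$, then for $0\le s\le t\le1$,*
$$\int_s^t\overline K_C(u)\,du\le\int_s^{K_C(t)}\overline K_{C^*}(u)\,du.\tag{6}$$

*Proof:* Put $G(x)=\mathbb P(\mathbf U\le x,\ C(\mathbf U)\le t)$. Clearly $G\le\min(C^*,K_C(t))$.

We also have $G\ge\min(C,t)$. Indeed, $G(x)=C(x)$ when $C(x)\le t$. Otherwise there is $x'\le x$ with $C(x')=t$, and $G(x)\ge G(x')=t$.

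The function $(G-s)_+$ is supermodular, being an increasing convex function of an increasing supermodular one. The inequality $\mathbb E(G(\mathbf U)-s)_+\le\mathbb E(G(\mathbf U^*)-s)_+$ and the two bounds on $G$ give (6). $\square$

**Example 1.** The case $t=1$ of (6) is the stop-loss comparison. If $K_C(t)=t$ on $[0,a)$, the other cases force $K_{C^*}(t)=t$ on $[0,a)$.

Let $\mu$ be the law of $\min(V,1/4)$ with $V$ uniform, and let $\mu^*=(\delta_0+\delta_{1/2})/2$. Both belong to $\mathcal K$, and $\mu\preceq_2\mu^*$ by Jensen's inequality. Yet no finite chain of supermodular comparisons leads from $\mu$ to $\mu^*$. So closedness cannot be dropped from part 1 of Theorem 2.1.

Transitivity cannot be dropped either. The set of pairs $(\mu_C,\mu_{C^*})$ with $C\preceq_{sm}C^*$ omits $(\mu,\mu^*)$. It is closed, because copulas form a compact set and $\preceq_{sm}$ is weakly closed (Müller and Scarsini, 2000).

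### 2.5. Comparison of lower-orthant and upper-orthant Kendall distributions

The upper-orthant Value-at-Risk involves the law of $\overline F(\mathbf X)$, where $\overline F$ is the joint survival function. This law is $\mu_{\widehat C}$, where $\widehat C$ is the survival copula. It has the same mean as $\mu_C$. We show that the two laws share no other continuous information.

**Theorem 2.2.** *Let $\kappa$ be a continuous real functional on $d$-copulas. Suppose that $\kappa(C)$ is a function of $\mu_C$ alone, and also a function of $\mu_{\widehat C}$ alone. Then $\kappa$ is a function of Kendall's tau.*

*Proof:* Write $\kappa(C)=\Phi(\mu_C)$. The map $C\mapsto\mu_C$ is a continuous surjection between compact metric spaces, so $\Phi$ is continuous. We show that the closed preorder $\Phi(\mu)=\Phi(\mu^*)$ permits moves of order $2$.

Use the construction of Proposition 2.2 with $k=2$ in dimension two, repeating a coordinate afterwards, but take
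$$\beta=\delta_{(0,1)}+\delta_{(1,-1)}+\delta_{(2,0)},\qquad\beta^*=\delta_{(0,0)}+\delta_{(1,1)}+\delta_{(2,-1)}.$$
Here $N(z)=1\{z_2=1\}+1\{z_1\ge1\}$. Its values are $1,1,1$ on $\beta$ and $0,2,1$ on $\beta^*$. Thus $\nu_0^*-\nu_0=D^2_{t,h}$.

Now consider the mass lying *above* each point. For a background or marker point, this mass depends on the block only through one margin, and $\beta$ and $\beta^*$ have the same margins. Above a block point there are only block points. In both configurations, one of the three segments has mass $\varepsilon$ above it and the other two have none. Hence $\mu_{\widehat C}=\mu_{\widehat{C^*}}$, and so $\kappa(C)=\kappa(C^*)$. This is property (b).

By Proposition 2.3 with $I=\{2\}$, the functional $\Phi$ takes equal values on laws in $\mathcal K$ that are ordered in the convex order. Given $\mu\in\mathcal K$, choose $a\in[0,1]$ so that $\min(V,a)$, with $V$ uniform, has the same mean as $\mu$. Its distribution function lies below that of $\mu$ on $[0,a)$ and above it on $[a,1]$. It is therefore smaller than $\mu$ in the convex order. Thus $\Phi(\mu)$ depends only on the mean of $\mu$. $\square$

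Measures of concordance in the sense of Scarsini (1984) are continuous and satisfy $\kappa(C)=\kappa(\widehat C)$. So any such measure that can be computed from the Kendall distribution is a function of Kendall's tau.

## 3. Behavior of the Kendall return period at high risk levels

We now fix the initial copula $C$ and assume the following.

**(R)** The copula $C$ has a density $c$ that is continuous and positive at $\mathbf 1$, and $\mathbb P(U_i>1-\delta,\,U_j>1-\delta)=o(\delta)$ as $\delta\to0$, for $i\ne j$.

This covers independence, and the Clayton, Frank and Ali-Mikhail-Haq copulas with positive parameter. The Bonferroni inequalities give $1-C(\mathbf 1-v)\sim|v|$ as $v\to0$. Writing $\delta=1-\alpha$, we obtain
$$\overline K_C(\alpha)\sim c(\mathbf 1)\,\delta^d/d!\qquad(\alpha\to1).\tag{7}$$

The largest factors by which more dependence can lengthen the return period at level $\alpha$ are
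$$R_{sm}(\alpha)=\sup_{C^*\succeq_{sm}C}\frac{\overline K_C(\alpha)}{\overline K_{C^*}(\alpha)},\qquad R_c(\alpha)=\sup_{C^*\succeq_cC}\frac{\overline K_C(\alpha)}{\overline K_{C^*}(\alpha)}.$$
The copula $C^*$ may depend on $\alpha$.

Let $\mathcal G$ be the set of Borel supermodular functions $f$ on $\mathbb R_+^d$ with $0\le f(x)\le1\{|x|<1\}$. Define $\Lambda_d$ by
$$\Lambda_d^{-1}=d!\,\sup_{f\in\mathcal G}\int f(x)\,dx.$$

**Theorem 3.1.** *Under (R),*
$$\lim_{\alpha\to1}R_c(\alpha)=\frac{d^d}{d!},\qquad\lim_{\alpha\to1}R_{sm}(\alpha)=\Lambda_d,\qquad d-1\le\Lambda_d\le d+1.$$
*In dimension two the orders coincide, so $\Lambda_2=2$.*

**Remark 2.** The stop-loss comparison alone gives
$$\delta\,\overline K_{C^*}(\alpha)\ge\int_\alpha^1\overline K_{C^*}\ge\int_\alpha^1\overline K_C\sim\frac{\delta\,\overline K_C(\alpha)}{d+1}.$$
By Theorem 3.1, this consequence of the result of Cousin and Di Bernardino can be improved by a factor of at most $(d+1)/(d-1)$, even when $C$ is the independence copula.

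### 3.1. An extremal problem on the simplex

**Proposition 3.1.** *We have $d-1\le\Lambda_d\le d+1$.*

*Proof:* The function $(1-|x|)_+$ belongs to $\mathcal G$ and has integral $1/(d+1)!$. This gives the upper bound.

For the lower bound, let $f\in\mathcal G$. Averaging $f(x+y)$ against a smooth density in $y$, compactly supported in $(0,\varepsilon)^d$, gives a smooth element of $\mathcal G$ whose integral tends to that of $f$. We may also average over permutations of the coordinates. It therefore suffices to prove that, for smooth symmetric $f\in\mathcal G$,
$$(d-1)\,d!\int f\le f(0).\tag{8}$$

For $a\ge0$ and $y\in\mathbb R_+^{d-1}$, put $p(a,y)=-\partial_1f(a,y)$. By supermodularity, $p$ is nonincreasing in $y$. It vanishes when $a+|y|\ge1$, so it is nonnegative. Let $g(a,r)$ be the uniform average of $p(a,y)$ over $\{y\ge0:|y|=r\}$. Then $g\ge0$, and $g$ is nonincreasing in $r$.

Let $\mathbf S$ be uniform on $\{x\ge0:|x|=1\}$. The coordinate $S_1$ has density $(d-1)(1-v)^{d-2}$. Given $S_1$, the other coordinates are uniform on their simplex. Since $f(\mathbf S)=0$, integration along rays and symmetry give
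$$f(0)=d\,\mathbb E\int_0^1S_1\,g(sS_1,s(1-S_1))\,ds
=d\iint_{a+r<1}g(a,r)\,\frac{(d-1)\,a\,r^{d-2}}{(a+r)^d}\,da\,dr.\tag{9}$$

Next we integrate in the diagonal direction. From $f(x)=-\int_0^\infty\sum_i\partial_if(x+s\mathbf 1)\,ds$, symmetry and $p\ge0$, we get
$$\int f\le d\int_0^\infty\!\!\int_{\mathbb R_+^{d-1}}\!\int_0^\infty p(a,y+s\mathbf 1)\,ds\,dy\,da.$$
The integrand is at most $p(a,y)$, and it vanishes when $(d-1)s\ge1-a-|y|$. Hence
$$(d-1)\,d!\int f\le d\iint_{a+r<1}g(a,r)\,\big[d(d-1)(1-a-r)\,r^{d-2}\big]\,da\,dr.\tag{10}$$

Fix $a>0$ and integrate the weights of $g$ in (10) and (9) from $0$ to $r$. The results are, respectively,
$$r^{d-1}\big[d(1-a)-(d-1)r\big]\qquad\text{and}\qquad r^{d-1}(a+r)^{1-d}.$$
With $s=a+r$, convexity of $s\mapsto s^{1-d}$ gives
$$d(1-a)-(d-1)r\le d-(d-1)s\le s^{1-d}.$$
So the first integrated weight never exceeds the second. Since $g(a,\cdot)$ is nonnegative and nonincreasing, the right side of (10) is at most that of (9). This proves (8). $\square$

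### 3.2. Perturbation of a copula near its upper corner

Let $\gamma$ be a real function on a finite box $\{0,\dots,\ell\}^d$. Call it *$sm$-positive* if it has zero one-dimensional margins and $\sum\gamma f\ge0$ for all supermodular $f$. Call it *$c$-positive* if it has zero one-dimensional margins and nonnegative sum on all lower and upper orthants.

**Proposition 3.2.** *Assume (R), and let $\bullet$ stand for $sm$ or $c$. Let $\gamma\ge-1$ be $\bullet$-positive. If $1\le n\le\ell$, $m>0$ and $\sum_{|x|<n}(1+\gamma(x))\le m$, then*
$$\liminf_{\alpha\to1}R_\bullet(\alpha)\ge\frac{n^d}{d!\,m}.$$

*Proof:* Fix a real number $n'\in(0,n)$ and put $\varepsilon=\delta/n'$. Let $c_\varepsilon$ be the infimum of $c$ on $[1-(\ell+1)\varepsilon,1]^d$, so that $c_\varepsilon\to c(\mathbf 1)$. Extend $\gamma$ by zero. For small $\varepsilon$, set
$$c^*(u)=c(u)+c_\varepsilon\,\gamma\big(\lfloor(\mathbf 1-u)/\varepsilon\rfloor\big).$$
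This function is nonnegative and has uniform margins, so it is the density of a copula $C^*$.

For fixed $v\in[0,1)^d$, the substitution $u=\mathbf 1-\varepsilon(x+v)$ preserves supermodularity and exchanges lower and upper orthants. Summing over $x$ and integrating over $v$ shows that $C\preceq_\bullet C^*$.

We have $\sup|C^*-C|=O(\delta^d)=o(\delta)$. Thus $C^*(u)>\alpha$ implies $|\mathbf 1-u|\le\delta(1+o(1))<n\varepsilon$. Such a point lies in a cell whose index satisfies $|x|<n$. Therefore
$$\overline K_{C^*}(\alpha)\le\big(c(\mathbf 1)\,m+o(1)\big)\varepsilon^d.$$
Use (7) and let $n'\uparrow n$. $\square$

To restore the margins after a local change, we use the following device. Let $B=\{0,\dots,n\}^d$, and let $Y$ be uniform on $\{n+1,\dots,n+M\}^d$. For $x\in B$, let $Y^{i,x}$ be $Y$ with its $i$-th coordinate replaced by $x_i$. Define a signed measure $\eta_x$ by
$$\eta_x(f)=\mathbb E\Big[f(x)+(d-1)f(Y)-\sum_{i=1}^df(Y^{i,x})\Big].\tag{11}$$
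Its margins vanish. Taking successive minima of the points $Y^{i,x}$, and applying the supermodular inequality $d-1$ times, shows that it is $sm$-positive. On $B$ it equals $\delta_x$. Outside $B$ its weights tend uniformly to zero as $M\to\infty$.

### 3.3. Proof of Theorem 3.1

*Upper bounds.* Put $\mathbf V=\mathbf 1-\mathbf U$ and $\mathbf V^*=\mathbf 1-\mathbf U^*$. The Fréchet bound $C^*(\mathbf 1-v)\ge1-|v|$ gives $\overline K_{C^*}(\alpha)\ge\mathbb P(|\mathbf V^*|<\delta)$.

If $C\preceq_{sm}C^*$ and $f\in\mathcal G$, this probability is at least
$$\mathbb Ef(\mathbf V^*/\delta)\ge\mathbb Ef(\mathbf V/\delta)=\delta^d\Big(c(\mathbf 1)\int f+o(1)\Big).$$
If $C\preceq_cC^*$, we inscribe a cube in the simplex, as in the bounds of Williamson and Downs (1990). The probability is then at least
$$\mathbb P(V_i<\delta/d\text{ for all }i)\sim c(\mathbf 1)(\delta/d)^d.$$
With (7), we obtain $\limsup R_{sm}\le\Lambda_d$ and $\limsup R_c\le d^d/d!$.

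*Lower bound for the supermodular order.* Let $m$ be the maximum of $\sum_{x\in B}f(x)$ over supermodular $f$ on $B$ with $0\le f(x)\le1\{|x|<n\}$. For such an $f$, the function
$$y\mapsto f\big(\lfloor(n+d)y\rfloor\wedge n\mathbf 1\big)$$
belongs to $\mathcal G$ and has integral $(n+d)^{-d}\sum f$. Hence $0<m\le(n+d)^d/(d!\,\Lambda_d)$.

By linear programming duality, there are a function $w\ge0$ on $B$ and a nonnegative combination $\gamma_1$ of transfers $\delta_{x\wedge y}+\delta_{x\vee y}-\delta_x-\delta_y$, with $x,y\in B$, such that
$$w\ge1+\gamma_1\ \text{ on }B,\qquad\sum_{|x|<n}w(x)=m.$$
The function
$$\gamma=\gamma_1+\sum_{x\in B}\big(w(x)-1-\gamma_1(x)\big)\eta_x$$
is $sm$-positive and equals $w-1$ on $B$. For large $M$, it is at least $-1$ everywhere. Proposition 3.2 gives $\liminf R_{sm}\ge\Lambda_d\,(n/(n+d))^d$. Let $n\to\infty$.

*Lower bound for the concordance order.* Define on $B$
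$$w(x)=\begin{cases}\big((n+d)/d\big)^d,&x=0,\\0,&0<|x|<n,\\1+d(n+1)^d,&|x|\ge n,\end{cases}$$
and put $\gamma=\sum_{x\in B}(w(x)-1)\eta_x$. Again $\gamma$ has zero margins, equals $w-1$ on $B$, and is at least $-1$ for large $M$. We check the orthant inequalities for each fixed value of $Y$ in (11).

Let $f=1\{\cdot\le z\}$. If $Y_j>z_j$ for at most one index $j$, the bracket in (11) vanishes for all $x\in B$. Otherwise it equals $f(x)$. It therefore suffices to show that
$$\sum_{x\le z}w(x)\ge\prod_i(z_i+1)\qquad\text{for }z\in B.$$
If $|z|<n$, the product is at most $w(0)$ by the arithmetic-geometric mean inequality. If $|z|\ge n$, it is at most $w(z)$.

For $d=2$, the upper orthant inequalities follow because the margins vanish. Let $d\ge3$ and $f=1\{\cdot>z\}$. Put $k(x)=\#\{i:x_i\le z_i\}$. The bracket in (11) equals $f(Y)(k(x)-1)_+$, so we need
$$\sum_{x\in B}(w(x)-1)(k(x)-1)_+\ge0.$$
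The sum vanishes unless two coordinates of $z$ are nonnegative. In that case, take the point with $0$ in these two coordinates and $n$ in the others. It contributes at least $d(n+1)^d$. The negative terms total at most $(d-1)(n+1)^d$ in absolute value.

Thus $\gamma$ is $c$-positive. Proposition 3.2 with $m=w(0)$ gives
$$\liminf_{\alpha\to1}R_c(\alpha)\ge\frac{d^d}{d!}\Big(\frac n{n+d}\Big)^d.$$
Let $n\to\infty$. Together with Proposition 3.1, this proves the theorem. $\square$

## Conclusion and perspectives

Among closed preorders, the stop-loss comparison of Cousin and Di Bernardino is optimal. Weakening its hypothesis to the concordance order weakens the conclusion exactly to the $d$-increasing convex order. Under (R) and at high risk levels, the possible increase of the return period is linear in $d$ under the first hypothesis and exponential in $d$ under the second. Both orders are preserved on passing to survival copulas, so the results also apply to the upper-orthant Value-at-Risk, with (R) imposed on $\widehat C$ and $\alpha$ replaced by $1-\alpha$.

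We have not determined $\Lambda_d$ exactly for $d\ge3$, and Theorem 3.1 does not cover copulas with upper tail dependence, such as the Gumbel family. It also remains to describe the pairs of Kendall laws that arise from a single supermodular comparison, for which (6) is a necessary condition.
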